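# One-One Degrees That Help a Robust Learner

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner uses a degree robustly if a single algorithm succeeds with each oracle in it. Kaufmann and Stephan proved that no m-degree helps such a learner to identify recursive functions in the limit (Ex) or to predict their next values (NV). Among the 1-degrees they found both useless and omniscient examples. This paper determines exactly the Turing degrees in which their theorem extends to all 1-degrees. If a Turing degree is neither high nor diagonally nonrecursive, then none of its 1-degrees helps. Every other Turing degree contains a 1-degree whose robust use is as powerful as unrestricted access to the oracle, and for Ex this is strictly more than having no oracle.

Furthermore, the theorem of Kaufmann and Stephan is extended to all finite-one degrees, while bounded finite-one degrees obey the same dichotomy as 1-degrees. The 1-degree of a Martin-Löf random set helps neither for Ex nor for NV. For these two criteria, the power of any single oracle equals the robust power of some 1-degree.

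## 1 Introduction

In inductive inference a machine reads the values of a recursive function and tries to find a program for it or to predict further values. An oracle can make this easier, but the machine normally relies on the way in which the oracle is coded. Robust learning removes this advantage, since the machine only knows a degree to which the oracle belongs. For a 1-degree this means that the bits of the oracle have been rearranged by an unknown recursive permutation. The question studied here is how much learning power survives. It draws on three lines of earlier work.

The first concerns fixed oracles. Adleman and Blum [1] showed that the class REC of all recursive functions is learnable in the limit exactly from the high oracles. Slaman and Solovay [13] characterized the oracles which add no power.

The second is the work of Kaufmann and Stephan [6]. Their first main result [6, Theorem 2.1] says that robust access to an m-degree is useless for Ex and NV. For 1-degrees they treat two extreme cases. Cylinders are useless, and a set whose principal function dominates all recursive functions permits robust learning of REC [6, Theorem 2.3]. Their helpful examples are therefore all high. To my knowledge the range between these extremes has not been classified. Finite-one and bounded finite-one degrees, which lie between 1-degrees and m-degrees, are studied by Richter, Stephan and Zhang [12].

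The third concerns properties which are invariant under recursive permutations. Kjos-Hanssen, Merkle and Stephan [7] characterized the degrees which are high or diagonally nonrecursive. The same degrees govern canonical immunity, introduced by Beros, Khan and Kjos-Hanssen [3], and Astor's intrinsic density [2]. These works provide sets which stay thin under all recursive permutations. The main construction below provides sets from which a prescribed oracle can be recovered, by one algorithm, after any such permutation.

Background on recursion theory and randomness is found in [5, 10]. Sets are identified with their characteristic functions, and $f{\restriction}n$ is the string $f(0)\dots f(n-1)$. The letters $\alpha,\beta,\gamma$ denote binary strings, $\sigma$ denotes a string of numbers, and $\preceq$ is the prefix relation. For an oracle machine $M$, the notation $M^\beta(\sigma){\downarrow}$ means that the computation halts within $|\beta|$ steps and queries only positions below $|\beta|$. Plain Kolmogorov complexity is denoted by $C$ and the halting problem by $K$.

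**Criteria:** A machine $M$ *Ex-learns* $f$ if its outputs $M(f{\restriction}n)$ converge to an index of $f$. It *BC-learns* $f$ if almost all of these outputs are indices of $f$. It *NV-learns* $f$ if $M(f{\restriction}n)=f(n)$ for almost all $n$. Throughout, $I$ stands for Ex, BC or NV, and also for the collection of classes $S\subseteq\mathrm{REC}$ learnable under this criterion. Learners are total for every admissible oracle. For Ex and BC this is no restriction, as outputs can be delayed.

**Degrees:** An m-reduction is *finite-one* if every number has finitely many preimages. It is *bounded finite-one* if a constant bounds the number of preimages. The resulting degrees satisfy $[A]_1\subseteq[A]_{\rm bf}\subseteq[A]_{\rm fin}\subseteq[A]_{\rm m}$. By Myhill's theorem, $[A]_1$ consists of the sets $A\circ\pi$ where $\pi$ is a recursive permutation.

**Robust learning:** A class $S$ is in $I[A]$ if some machine $I$-learns $S$ with oracle $A$. It is in $I_r[A]$ if one machine $I$-learns $S$ with every oracle in $[A]_r$. Thus
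$$I\subseteq I_{\rm m}[A]\subseteq I_{\rm fin}[A]\subseteq I_{\rm bf}[A]\subseteq I_1[A]\subseteq I[A].$$
In this notation, [6, Theorem 2.1] states that $\mathrm{Ex}_{\rm m}[A]=\mathrm{Ex}$ and $\mathrm{NV}_{\rm m}[A]=\mathrm{NV}$.

**High and DNR oracles:** A set $X$, or its Turing degree, is *high* if $K'\le_T X'$. It is *diagonally nonrecursive* (DNR) if $X$ computes a DNR function, that is, a total $g$ with $g(n)\ne\varphi_n(n)$ whenever $\varphi_n(n)$ is defined. Four known facts are used.

- **(F1)** $X$ is high iff it computes a function dominating all recursive functions [8].
- **(F2)** $X$ is DNR iff it computes a function $g$ with $C(g(n))\ge n$ for all $n$ [7, Theorem 2.7].
- **(F3)** $X$ is high or DNR iff it computes a function which agrees with each recursive function only finitely often [7, Theorem 5.1].
- **(F4)** If $\mathrm{Ex}[X]=\mathrm{Ex}$, then $X\le_T G$ for some 1-generic $G\le_T K$ [13].

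**Results:** The main result, Theorem 3.4, is the following dichotomy for Turing degrees $\mathbf a$.

> If $\mathbf a$ is neither high nor DNR, then $I_1[A]=I$ for all $A\in\mathbf a$. Otherwise some $A\in\mathbf a$ satisfies $I_{\rm bf}[A]=I_1[A]=I[A]$ and $\mathrm{Ex}_1[A]\neq\mathrm{Ex}$.

Section 2 proves the first half and shows that $I_{\rm fin}[A]=I$ for every $A$. Section 3 proves the second half. Section 4 computes the robust power of random sets.

## 2 Pliable Sets

Kaufmann and Stephan defeat a learner by inserting recursive patterns into its oracle. Inside a 1-degree nothing can be inserted, so the patterns must be assembled from bits which are already present.

Call $A$ *pliable* if for every recursive $h$ there are recursive sequences of finite sets $D_n,E_n$, given by canonical indices, such that $|D_n|,|E_n|\ge h(n)$ for all $n$ and
$$D_n\subseteq A\quad\text{and}\quad E_n\cap A=\emptyset\qquad\text{for infinitely many } n.$$
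This is a two-sided failure of canonical immunity in the sense of [3]. A set of binary strings is *dense* if it contains an extension of every binary string.

**Theorem 2.1** *Let $A$ be pliable and let $W_0,W_1,\dots$ be uniformly enumerable dense sets. Then some $B\in[A]_1$ has a prefix in every $W_k$.*

**Proof** The first step is the concatenation argument of [6]. Let $l_0=0$. Given $l_n$, compute a string $\gamma_n$ such that $\alpha\gamma_n$ has a prefix in $W_k$ for all $k\le n$ and all $\alpha$ of length $l_n+1$. By density, it can be found by treating the finitely many pairs $(\alpha,k)$ in turn and extending the string each time. Put $l_{n+1}=l_n+1+|\gamma_n|$.

Take $D_n,E_n$ for the function $h(n)=l_{n+1}$ and define $\pi$ in increasing order of its arguments. Let $\pi(l_n)$ be the least number not yet used as a value. For $i<|\gamma_n|$, let $\pi(l_n+1+i)$ be the least unused element of $D_n$ if $\gamma_n(i)=1$, and of $E_n$ otherwise. This element exists because fewer than $h(n)$ values have been used.

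The function $\pi$ is recursive and injective, and the choices at the places $l_n$ make it surjective. Let $B=A\circ\pi$. For infinitely many $n$, the prefix $B{\restriction}l_{n+1}$ has the form $\alpha\gamma_n$. Hence $B$ has a prefix in every $W_k$. ∎

**Theorem 2.2** *If $A$ is pliable, then $I_1[A]=I$.*

**Proof** Let $M$ learn $S$ with every oracle in $[A]_1$. Since $A$ is infinite and coinfinite, every binary string has an extension in $[A]_1$. So the following function is total and recursive in $\alpha$ and $\sigma$:
$$P_\alpha(\sigma)=M^\beta(\sigma)\quad\text{for the first }\beta\succeq\alpha\text{ with }M^\beta(\sigma){\downarrow}.$$

Fix $f\in S$. Let $W_k$ consist of those $\beta$ for which some $n\ge k$ satisfies the condition belonging to the criterion:

- Ex: $M^\beta(f{\restriction}n){\downarrow}\ne M^\beta(f{\restriction}k){\downarrow}$.
- NV: $M^\beta(f{\restriction}n){\downarrow}\ne f(n)$.
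- BC: $M^\beta(f{\restriction}n){\downarrow}=e$ and $\varphi_e(x){\downarrow}\ne f(x)$ for some $e,x$.

As $f$ is recursive, these sets are uniformly enumerable. The machine $M$ fails on $f$ with any oracle which has a prefix in all of them. By Theorem 2.1 some $W_k$ is not dense. So there is a *safe* pair $(\alpha,k)$, meaning that no extension of $\alpha$ is in $W_k$.

The unsafe pairs can be enumerated from the values of $f$ by one fixed procedure. On input $\sigma$, the oracle-free learner $N$ runs this procedure for $|\sigma|$ steps on the data $\sigma$ and selects the first pair $(\alpha,k)$ which has not appeared. For almost all $\sigma\preceq f$, this is the first safe pair.

*(a) Ex.* $N$ outputs $P_\alpha(\sigma{\restriction}k)$ if $k\le|\sigma|$, and $0$ otherwise. On $f$ it converges to $M^\beta(f{\restriction}k)$ for some $\beta\succeq\alpha$. Choose $B\in[A]_1$ extending $\beta$. By safety, $M^B$ keeps this output from $k$ on, so it is an index of $f$.

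*(b) NV.* $N$ outputs $P_\alpha(\sigma)$. By safety this prediction is correct once the pair has settled and $|\sigma|\ge k$.

*(c) BC.* $N$ outputs a program which, on input $x$, searches for $\beta\succeq\alpha$ and $e$ with $M^\beta(\sigma){\downarrow}=e$ and $\varphi_e(x){\downarrow}$, and then returns $\varphi_e(x)$. By safety, almost all of these programs never return a wrong value. Choose $B\in[A]_1$ extending the final $\alpha$. Almost all outputs of $M^B$ on $f$ are total programs, so almost all programs of $N$ are total as well. ∎

This gives two extensions of [6, Theorem 2.1]. The first needs no hypothesis on $A$.

**Theorem 2.3** *$I_{\rm fin}[A]=I$ for every set $A$.*

**Proof** This is clear for recursive $A$. For nonrecursive $A$ it suffices to find a pliable set in $[A]_{\rm fin}$. Let
$$m(n)=1+\sum_{e\le n,\ \varphi_e(n)\downarrow}\varphi_e(n).$$
Enumerate the set $\{(n,i):i<m(n)\}$ without repetitions, and let $u(x)$ be the first component of the $x$-th pair. Then $u$ is recursive, finite-one and onto. The set $B=u^{-1}(A)$ is in $[A]_{\rm fin}$, since $n\mapsto\min u^{-1}(n)$ is a 1-reduction from $A$ to $B$.

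Let $h=\varphi_e$ be total and, without loss of generality, nondecreasing. For $n\ge e$, let $D_n$ and $E_n$ consist of the first $h(n)$ elements of $u^{-1}(n)$ and $u^{-1}(n+1)$, respectively. For $n<e$ take any sets of size $h(n)$. There are infinitely many $n$ with $n\in A$ and $n+1\notin A$, so $B$ is pliable. ∎

The second extension adapts the argument of [3, Theorem 5.5].

**Theorem 2.4** *If $A$ is neither high nor DNR, then $I_1[A]=I$.*

**Proof** Again assume that $A$ is nonrecursive. Given a recursive $h$, let $g(n)$ code the pair formed by the first $h(n)$ elements of $A$ and the first $h(n)$ elements of its complement. As $g\le_T A$, fact (F3) gives a recursive function $r$ which agrees with $g$ infinitely often.

Let $(D_n,E_n)$ be the pair coded by $r(n)$ if both sets have at least $h(n)$ elements. Otherwise let both be $\{0,\dots,h(n)\}$. These sequences show that $A$ is pliable, and Theorem 2.2 applies. ∎

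## 3 Robust Codes

A class of oracles *reveals* $X$ if there is one machine which, with any oracle $B$ from the class, enumerates an infinite set $V^B$ of binary strings almost all of which are prefixes of $X$. The finitely many exceptions may depend on $B$.

**Theorem 3.1** *If $[A]_r$ reveals $X$, then $X\le_T A$ and $I[X]\subseteq I_r[A]$.*

**Proof** Removing the exceptions from $V^A$ leaves an infinite $A$-enumerable set of prefixes of $X$. Hence $X\le_T A$.

Let $M^X$ learn $S$. On input $\sigma$, the machine $N^B$ enumerates $V^B$ until it finds $\beta$ with $|\beta|\ge|\sigma|$ and $M^\beta(\sigma){\downarrow}$, and outputs this value. The search ends because $V^B$ contains arbitrarily long prefixes of $X$. If $\sigma$ is longer than all exceptions, then $N^B(\sigma)=M^X(\sigma)$. So $N^B$ learns $S$ for every $B\in[A]_r$. ∎

A high oracle can wait for the reductions to converge and then write its message into the places which they will read.

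**Theorem 3.2** *If $X$ is high, then there is $A\le_T X$ such that $[A]_{\rm bf}$ reveals $X$.*

**Proof** By (F1), let $d\le_T X$ dominate all recursive functions. Number the binary strings in length-lexicographic order and let $x_j$ be the number of $X{\restriction}j$. Then $j\le x_j<x_{j+1}$. Put $a_0=1$, $a_{x+1}=a_x+(x+2)^2a_x$ and $J_x=[a_x,a_{x+1})$.

Let $T_j$ be the set of all $e\le j$ such that $\varphi_e(y)$ halts within $d(x_j)$ steps for each $y<a_{x_j+1}$. Define
$$R_j=[0,a_{x_j})\cup\bigcup_{e\in T_j}\varphi_e\big([0,a_{x_j})\big),\qquad F_j=\Big(\bigcup_{e\in T_j}\varphi_e(J_{x_j})\Big)\setminus R_j .$$
Let $A=\bigcup_jF_j$. All elements of $F_j$ exceed $j$, so $A\le_T X$. Let $V^B$ contain the string with number $x$ iff more than half of $J_x$ lies in $B$.

Suppose that $B=\varphi_e^{-1}(A)$, where $\varphi_e$ is total and at most $c$-to-one. By domination there is $j_0$ with $e\in T_j$ for all $j\ge j_0$. Consider any $x>x_{j_0}$.

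(I) $x=x_j$ for some $j$. Then $\varphi_e$ maps $J_x\setminus B$ into $R_j$. Hence $|J_x\setminus B|\le c(x+2)a_x$.

(II) $x$ is none of the $x_j$. If $x_j>x$, then $\varphi_e(J_x)\subseteq R_j$. So $\varphi_e$ maps $J_x\cap B$ into the union of the $F_j$ with $x_j<x$. Hence
$$|J_x\cap B|\le c\sum_{x_j<x}(j+1)|J_{x_j}|\le c\,x\,a_x .$$

Both bounds are at most $c|J_x|/(x+2)$. Thus $V^B$ differs only finitely from the set of prefixes of $X$. ∎

Without a dominating function the reductions cannot be anticipated in this way. The next proof uses instead a quantity which all of them nearly preserve: the number of elements whose Kolmogorov complexity is below a threshold. This number can only be approximated from below. Each message is therefore stored in two counts, one increasing and one decreasing with the message, so that a false message overshoots one of them.

**Theorem 3.3** *If $X$ is DNR and not high, then there is $A\le_T X$ such that $[A]_{\rm bf}$ reveals $X$.*

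**Proof** *Clusters.* Fix $c_0$ with $C(z)\le z+c_0$ for all $z$. Since $C(x)\le C(\langle x,y\rangle)+O(1)$, shifting the argument of the function in (F2) gives $g\le_T X$ with $C(\langle g(m),y\rangle)>m$ for all $m,y$. Put
$$Z(m,j)=\{\langle g(m),y\rangle:y<j!\},\qquad u(m,j)=c_0+\max Z(m,j).$$
Call $Z(m,j)$ a cluster of *rank* $j$. It has $j!$ elements, and each of them satisfies $m<C(z)\le u(m,j)$. The function $u$ is $X$-recursive and nondecreasing in $j$.

*Thresholds.* Let $G(m)=\max_{i\le m}u(3i,2^{i+2})$. As $X$ is not high, (F1) gives a strictly increasing recursive $b$ with $b(m)>m$ for all $m$ and $G(m)\le b(m)$ for infinitely many $m$. Let $s_0=0$ and $s_{i+1}=b(s_i)$. If $s_i\le m<s_{i+1}$ and $G(m)\le b(m)$, then $G(s_i)\le s_{i+2}$.

So one of the two recursive sequences $t_n=s_{2n}$ and $t_n=s_{2n+1}$ satisfies $G(t_n)\le t_{n+1}$ infinitely often. Fix this sequence. Since $t_n\ge n$, the $X$-recursive set
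$$L_0=\{n:u(3t_n,2^{n+2})\le t_{n+1}\}$$
is infinite.

Let $H(m)=u(3t_{n+1},2^{n+2})$, where $n$ is the least element of $L_0$ with $n\ge m$. Again by (F1), a strictly increasing recursive sequence $t'_m$ satisfies $H(m)\le t'_m$ infinitely often. By monotonicity, infinitely many $n\in L_0$ then satisfy $u(3t_{n+1},2^{n+2})\le t'_n$. From these choose an infinite $X$-recursive set $L$ so sparse that
$$t'_n\le t_{k}\qquad\text{for all } n<k \text{ in } L. \tag{1}$$

*The set $A$.* For $\alpha$ of length $n$ and binary value $v(\alpha)<2^n$, let
$$j(\alpha)=2^{n+1}+v(\alpha),\qquad j'(\alpha)=2^{n+2}-1-v(\alpha).$$
Then $2^{n+1}\le j(\alpha)<j'(\alpha)<2^{n+2}$. For $n\in L$, the two clusters of *level* $n$ are
$$Y_n=Z(3t_n,\,j(X{\restriction}n)),\qquad Y'_n=Z(3t_{n+1},\,j'(X{\restriction}n)).$$
Let $A$ be the union of all these clusters. Their ranks are pairwise different. By the choice of $L$,
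$$3t_n<C(z)\le t_{n+1}\ \text{ for } z\in Y_n,\qquad 3t_{n+1}<C(z)\le t'_n\ \text{ for } z\in Y'_n. \tag{2}$$
A number $z$ can lie only in clusters of level below $z+c_0$. Hence $A\le_T X$.

*Decoding.* Write $\#_B(k)=|\{z\in B:C(z)\le k\}|$. This number is approximable from below, uniformly in $B$ and $k$. Enumerate a string $\alpha$ of length $n\ge1$ into $V^B$ once both of the following have been verified:
$$\#_B(2t_{n+1})\ge \frac{j(\alpha)!}{n},\qquad \#_B(2t'_n)\ge \frac{j'(\alpha)!}{n}. \tag{3}$$
Besides $B$, this procedure uses only the recursive sequences $t$ and $t'$.

*Verification.* Let $B\in[A]_{\rm bf}$. A recursive function raises complexity by at most a constant. Applying this to the two reductions gives a constant $c\ge1$ with
$$\#_A(k)\le c\,\#_B(k+c),\qquad \#_B(k)\le c\,\#_A(k+c)\qquad\text{for all }k. \tag{4}$$
Let $n$ be so large that $n\ge c$ and $cn<2^n$. Then $t_{n+1}\ge c$ and $t'_n\ge c$. It remains to show that a string $\alpha$ of length $n$ is in $V^B$ iff $n\in L$ and $\alpha=X{\restriction}n$.

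If $n\in L$ and $\alpha=X{\restriction}n$, then (2) and (4) give
$$j(\alpha)!\le\#_A(t_{n+1})\le c\,\#_B(2t_{n+1}),\qquad j'(\alpha)!\le\#_A(t'_n)\le c\,\#_B(2t'_n).$$
As $c\le n$, both tests in (3) succeed.

For the converse, suppose that $k\ge c$, that $j\ge2^{n+1}$, and that every $z\in A$ with $C(z)\le3k$ lies in one of the clusters of $A$ of rank below $j$. Then
$$\#_B(2k)\le c\,\#_A(3k)\le c\sum_{i<j}i!\le 2c\,(j-1)!\le \frac{c\,j!}{2^n}<\frac{j!}{n}. \tag{5}$$
There are three cases.

(I) $n\notin L$. By (2), the elements of $A$ of complexity at most $3t_{n+1}$ lie in clusters of level below $n$. Their ranks are below $2^{n+1}\le j(\alpha)$. By (5) the first test fails.

(II) $n\in L$ and $v(\alpha)>v(X{\restriction}n)$. The elements of $A$ of complexity at most $3t_{n+1}$ lie in $Y_n$ or in clusters of lower level. Their ranks are at most $j(X{\restriction}n)<j(\alpha)$. Again the first test fails.

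(III) $n\in L$ and $v(\alpha)<v(X{\restriction}n)$. By (1) and (2), the elements of $A$ of complexity at most $3t'_n$ lie in clusters of level at most $n$. Their ranks are at most $j'(X{\restriction}n)<j'(\alpha)$. By (5) the second test fails.

So $V^B$ differs only finitely from $\{X{\restriction}n:n\in L\}$. ∎

The main result now follows.

**Theorem 3.4** *Let $\mathbf a$ be a Turing degree.*

(a) *If $\mathbf a$ is neither high nor DNR, then $I_{\rm bf}[A]=I_1[A]=I$ for all $A\in\mathbf a$ and all $I\in\{\mathrm{Ex},\mathrm{BC},\mathrm{NV}\}$.*

(b) *If $\mathbf a$ is high or DNR, then there is $A\in\mathbf a$ with $I_{\rm bf}[A]=I_1[A]=I[A]$ for all three criteria, and $\mathrm{Ex}_1[A]\ne\mathrm{Ex}$.*

*In particular, all 1-degrees inside $\mathbf a$ are useless for* Ex *iff $\mathbf a$ is neither high nor DNR.*

**Proof** Part (a) follows from Theorem 2.4. For (b), take $X\in\mathbf a$ and let $A$ come from Theorem 3.2 or Theorem 3.3. Theorem 3.1 gives $A\equiv_T X$ and
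$$I[A]=I[X]\subseteq I_{\rm bf}[A]\subseteq I_1[A]\subseteq I[A].$$

Suppose that $\mathrm{Ex}[A]=\mathrm{Ex}$. By (F4), $A\le_T G$ for a 1-generic $G\le_T K$. Such a set is low, so $A$ is not high. Thus some $\Phi^G$ is a DNR function, and a standard argument excludes this. No prefix of $G$ lies in the enumerable set $\{\beta:(\exists n)\,[\Phi^\beta(n){\downarrow}=\varphi_n(n){\downarrow}]\}$. By genericity, some $\alpha\preceq G$ has no extension in this set. Mapping $n$ to the first value $\Phi^\beta(n)$ found with $\beta\succeq\alpha$ gives a recursive DNR function, which is impossible. ∎

By Arslanov's completeness criterion, an enumerable DNR degree is complete. So an enumerable Turing degree contains a 1-degree helpful for Ex iff it is high. In contrast, there are low DNR degrees and hyperimmune-free DNR degrees [5]. By Theorem 3.4 and [1], these contain 1-degrees which are helpful for Ex but not omniscient.

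## 4 Random Sets

Let $0<p<1$ be a real, identified as an oracle with its binary expansion. Let $\mu$ be the product measure under which each bit is $1$ with probability $p$, and let $[\alpha]$ be the class of sets extending $\alpha$. Call $A$ *$p$-random* if it is Martin-Löf random for $\mu$ relative to $p$. Such a set lies in no null $\Pi^0_1$ class. It also lies in only finitely many members of any Solovay test, that is, of any uniformly $\Sigma^0_1(p)$ sequence of classes with summable measures.

The next theorem is a variant for permutations of Kučera's theorem on tails of random sequences. Its proof follows the method of Bienvenu, Day, Hoyrup, Mezhirov and Shen [4, Theorem 4 and Lemma 5].

**Theorem 4.1** *If $A$ is $p$-random, then $[A]_1$ meets every $\Pi^0_1$ class of positive $\mu$-measure.*

**Proof** Suppose that $[A]_1\subseteq U$ for a $\Sigma^0_1$ class $U$ with $\mu(U)<1$. Choose rationals $\varepsilon>0$ and $\rho<1$ with $\mu(U)+\varepsilon\le\rho$. Given $\alpha$, put $w=\mu([\alpha])$ and compute from $p$ a number $m$ with $m^{-1/2}<\varepsilon w$.

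Consider consecutive blocks of positions of length $|\alpha|$. Let $\pi_j$ exchange block $0$ with block $j$, and let $U_j=\{Z:Z\circ\pi_j\in U\}$. Let $\chi_j$ be the indicator of the event that block $j$ equals $\alpha$. The $\chi_j$ are independent with mean $w$, so their average over $j<m$ has variance at most $1/m$. Since permutations preserve $\mu$,
$$\frac1m\sum_{j<m}\mu([\alpha]\cap U_j)=\int_U\frac1m\sum_{j<m}\chi_j\,d\mu\le w\,\mu(U)+m^{-1/2}\le\rho w .$$
Hence $[\alpha]\cap\bigcap_{j<m}U_j$ has measure at most $\rho w$. It contains $A$ if $\alpha\preceq A$.

Start with the empty string, split the resulting class effectively into disjoint cylinders, and repeat the construction in each cylinder. After $i$ rounds this gives, uniformly in $i$, a $\Sigma^0_1(p)$ class of measure at most $\rho^i$ containing $A$. This contradicts the randomness of $A$. ∎

The frequency $p$ survives recursive permutations, as is familiar from the study of intrinsic density [9]. The next theorem shows that a robust learner can use nothing else. The removal of the random oracle is related to Pitt's simulation of probabilistic learners [11].

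**Theorem 4.2** *If $A$ is $p$-random, then $\mathrm{Ex}_1[A]=\mathrm{Ex}[p]$ and $\mathrm{NV}_1[A]=\mathrm{NV}[p]$.*

**Proof** The inclusions from right to left are clear for rational $p$. For irrational $p$ it suffices, by Theorem 3.1, to show that $[A]_1$ reveals $p$.

Let $B=A\circ\pi$ and let $q_n$ be the relative frequency of ones in $B{\restriction}8^n$. By Chebyshev's inequality, the event $|q_n-p|>2^{-n}$ has measure at most $2^{-n-2}$. These events form a Solovay test, so $|q_n-p|\le2^{-n}$ for almost all $n$. For each $n$, enumerate into $V^B$ the finitely many $\alpha$ with
$$[q_n-2^{-n},\,q_n+2^{-n}]\subseteq[0.\alpha,\ 0.\alpha+2^{-|\alpha|}].$$
This lists all prefixes of $p$ and only finitely many other strings.

For the other inclusions, let $M$ learn $S$ with every oracle in $[A]_1$, and let $f\in S$.

*(a) Ex.* Let $Q(k,e)$ be the $\Pi^0_1$ class of all $Z$ such that every defined value $M^Z(f{\restriction}n)$ with $n\ge k$ equals $e$. One of these classes contains $A$ and therefore has positive measure. Conversely, if $Q(k,e)$ has positive measure, then it meets $[A]_1$ by Theorem 4.1, so $e$ is an index of $f$.

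The condition $\mu(Q(k,e))<2^{-i}$ is enumerable uniformly from $f$ and $p$. The new learner outputs $e$ from the first triple $(k,e,i)$ for which this condition has not yet been verified. It converges to an index of $f$.

*(b) NV.* For each $\sigma$, the $\Pi^0_1$ class $\{Z:M^Z(\sigma){\uparrow}\}$ misses $[A]_1$, so it is null by Theorem 4.1. Define $P_\alpha(\sigma)$ with oracle $p$ as follows. Enumerate rational lower bounds for the relative measures in $[\alpha]$ of the classes $\{Z:M^Z(\sigma){\downarrow}=y\}$, until their sum exceeds $3/4$. Then output a $y$ with the largest bound. This function is total, and it returns $y$ whenever the class for $y$ has relative measure above $3/4$.

For some $k$, the set $A$ lies in the $\Pi^0_1$ class of oracles with which $M$ makes no wrong prediction on $f$ from $k$ on. This class has positive measure. By the Lebesgue density theorem it has relative measure above $3/4$ in some $[\alpha]$. So $P_\alpha$ predicts $f$ correctly from $k$ on.

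On input $\sigma$, the new learner outputs $P_\alpha(\sigma)$ for the first pair $(\alpha,k)$ such that $P_\alpha(\sigma{\restriction}n)=\sigma(n)$ whenever $k\le n<|\sigma|$. Such a pair always exists. On $f$ the chosen pair converges to one which is never refuted, so almost all predictions are correct. ∎

For $p=1/2$, the 1-degree of every Martin-Löf random set is thus useless for Ex and NV. This includes Chaitin's $\Omega$, which is omniscient as a fixed oracle. Such sets are not pliable, since for $|D_n|\ge n$ the events $D_n\subseteq Z$ form a Solovay test. So pliability is sufficient but not necessary for an individual 1-degree to be useless. The classification in Theorem 3.4 is by Turing degrees, and a characterization of the individual sets is not claimed.

Every set is Turing equivalent to some real $p\in(0,1)$, and $p$-random sets exist for every $p$. The results can therefore be collected as follows.

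**Theorem 4.3** *For $I\in\{\mathrm{Ex},\mathrm{BC},\mathrm{NV}\}$ and every set $X$, there is a greatest collection among the $I_r[A]$ with $A\equiv_T X$. It is given by this table.*

| Degree notion $r$ | $X$ neither high nor DNR | $X$ high or DNR |
|---|---|---|
| many-one, finite-one | $I$ | $I$ |
| bounded finite-one, one-one | $I$ | $I[X]$ |

*Moreover, for every $X$ there is a set $A$, not necessarily of the same Turing degree, with $\mathrm{Ex}_1[A]=\mathrm{Ex}[X]$ and $\mathrm{NV}_1[A]=\mathrm{NV}[X]$.*
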